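# A SHARP GAP BOUND FOR THE RANDOMIZED BLOCK GAUSS-SEIDEL METHOD WITH A FIXED NUMBER OF BLOCKS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The Randomized Block Gauss-Seidel Method (RBGS) solves a least-squares problem by minimizing $\|Ax-b\|_2^2$ over blocks of coordinates drawn from a fixed list. We study the gap, meaning the guaranteed expected relative decrease of $\|A(x_t-x_*)\|_2^2$ in one step, when the list has $s$ possibly overlapping blocks of $T$ columns chosen for $A$. Let $A$ have rank $d$, and let $K_k$ be its scaled condition number with the $k$ largest singular values discarded. If $T\le d$ and $T-1-k>d/s$, we construct $s$ blocks with gap at least $\Gamma/(\Gamma+K_k^2)$, where $\Gamma\ge(\sqrt{T-1-k}-\sqrt{d/s})^2$. In the worst case over matrices of rank $d$, this gap is asymptotically optimal, including its constant, when $s(T-k)/d$ has a finite limit greater than one and $T\log d=o(\min\{d,(T-k)^2\})$. The extremal matrices have more columns than their rank. For full column rank we find the exact number of blocks needed to remove $k$ singular values from the gap, and we also remove them from the prefactor of the Euclidean error. The construction takes polynomially many arithmetic operations, but costs more than solving one system.

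## 1. INTRODUCTION

The Randomized Gauss-Seidel Method [LL10] reduces $\|Ax-b\|_2^2$ one coordinate at a time, and its block version updates several coordinates together. Following the analysis of the block Kaczmarz method in [NT14], the papers [NZZ15, Wu18] draw the blocks from a *column-paving*, a partition of the columns into well-conditioned submatrices. A short list of blocks is attractive because each block is factored only once. However, the resulting rate deteriorates when $A$ has even one large singular value. Determinantal sampling is insensitive to large singular values [MDK20, RK20], but it draws from exponentially many blocks. This raises the question of how the best attainable rate depends on the length of the list.

**Contribution.** Theorem 2 gives an explicit rate for every matrix of rank $d$, every block size $T\le d$, and every number $s$ of blocks with $s(T-1-k)>d-k$. The rate does not involve the $k$ largest singular values. For full column rank, the prefactor $\kappa^2(A)$ of [Wu18] is replaced by one that is never larger and is also bounded independently of those singular values. The blocks are chosen for $A$, and they may overlap. No incoherence, preprocessing or logarithmic oversampling is needed.

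Two results show how little can be improved. Theorem 3 proves that our gap has the optimal leading constant, in the worst case over matrices of rank $d$, when $s(T-k)/d\to\rho\in(1,\infty)$ and $T\log d=o(\min\{d,(T-k)^2\})$. Proposition 1 proves that, for full column rank, the $k$ largest singular values can be removed from the gap for all matrices exactly when $s(T-k)\ge d-k$.

### 1.1. Model and Notation.

Let $A$ be a real $m\times n$ matrix of rank $d$, with columns $A^1,\dots,A^n$ and nonzero singular values $\sigma_1\ge\dots\ge\sigma_d$. We do not normalize rows or columns. We write $A^*$ for the transpose, $A^\dagger$ for the pseudoinverse, $\|\cdot\|$ for the spectral norm, and $\preceq$ for the semidefinite order. The vector $x_*$ is any minimizer of $\|Ax-b\|_2$. For $0\le k<d$, put

$$\kappa(A)=\frac{\sigma_1}{\sigma_d},\qquad K_k^2=\frac{1}{\sigma_d^2}\sum_{i>k}\sigma_i^2 .$$

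Thus $K_0$ is the usual scaled condition number. For a set $\tau$ of column indices, $A_\tau$ is the column submatrix and $P_\tau=A_\tau A_\tau^\dagger$ is the orthogonal projection onto its range. For $\lambda>0$ we define

$$Q_\lambda=AA^*(AA^*+\lambda I)^{-1},\qquad d_\lambda=\operatorname{tr}Q_\lambda=\sum_{i=1}^d\frac{\sigma_i^2}{\sigma_i^2+\lambda}.$$

**Definition 1.** *An $(s,T)$-family is a list $\tau_1,\dots,\tau_s$ of $T$-element subsets of $\{1,\dots,n\}$, with overlaps and repetitions allowed. If $\tau_i$ is drawn with probability $p_i$, the gap $\mu$ is the smallest eigenvalue of $\sum_i p_iP_{\tau_i}$ on the range of $A$. The probabilities are uniform unless stated otherwise.*

Enlarging a block can only increase $P_\tau$, so blocks with fewer than $T$ columns need no separate treatment.

### 1.2. Organization.

Section 1.3 reviews earlier rates, and Section 1.4 describes the method and the selection of its blocks. Section 2 states, proves and discusses the main theorem. Section 3 constructs worst-case matrices, and Section 4 lists open questions.

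### 1.3. Related Works.

#### 1.3.1. *RBGS with a column-paving.*

The result we improve is the following, in which $A_\tau^\dagger$ denotes the pseudoinverse of the column submatrix.

**Theorem 1** (from [Wu18]). *Let $A$ have full column rank. Partition its columns into $s$ blocks of full column rank with $\sigma_{\min}^2(A_\tau^\dagger)\ge\alpha$ for every block. Then RBGS with uniform selection satisfies*

$$\mathbb E\|x_t-x_*\|_2^2\le\kappa^2(A)\Big(1-\frac{\alpha\sigma_n^2}{s}\Big)^t\|x_0-x_*\|_2^2 .$$

The rate follows by summing $P_\tau\succeq\alpha A_\tau A_\tau^*$ over the partition; see also [NZZ15]. If the blocks have $T$ columns, both $\sigma_1^2$ and $\|A\|_F^2/T$ are at most $\sum_\tau\|A_\tau\|^2\le s/\alpha$. Hence every paving has

$$\frac{\alpha\sigma_n^2}{s}\le\min\Big\{\frac1{\kappa^2(A)},\ \frac{T}{K_0^2}\Big\}.\tag{1}$$

This includes the pavings supplied by the solution of the Kadison–Singer problem [MSS15b] and by its recent polynomial-time versions [EJ26, JSS26]. Tu et al. [TVW+17] showed that a fixed partition can be much slower than random blocks. Bounds for a prescribed sampling rule appear in [GR15, XY26].

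#### 1.3.2. *Determinantal sampling.*

Suppose $\tau$ is drawn from all subsets with probability proportional to $\det(A_\tau^*A_\tau/\lambda)$. Then [MDK20, DKM20]

$$\mathbb E|\tau|=d_\lambda,\qquad \mathbb EP_\tau=Q_\lambda.\tag{2}$$

Taking $\lambda=(T-k)^{-1}\sum_{i>k}\sigma_i^2$ gives expected block size below $T$ and gap

$$\frac{T-k}{T-k+K_k^2}.\tag{3}$$

Blocks of fixed size are treated in [RK20]. Dereziński and Yang [DY24] obtain a comparable rate, up to logarithmic factors, from uniform blocks after a randomized Hadamard transform. Lok and Rebrova [LR25] add a common set of pivot columns to freshly sampled blocks.

#### 1.3.3. *Reusing blocks.*

The closest earlier result is the block memoization of Dereziński, Needell, Rebrova and Yang [DNRY25]. After a randomized Hadamard transform of a system with $m$ equations, they show that $\tilde O(m/k)$ stored blocks of $\tilde O(k)$ rows suffice to remove $k$ singular values from the rate. Here $\tilde O$ hides logarithmic factors. Their method is accelerated and has a fast setup. We improve the number and size of the blocks and determine the constant, but we do not improve their running time.

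#### 1.3.4. *Barriers and interlacing polynomials.*

Our proof uses the lower barrier of Batson, Spielman and Srivastava [BSS12] and the interlacing families of Marcus, Spielman and Srivastava [MSS15a, MSS15b, MSS22]. Cai, Xu and Xu [CXX23] applied interlacing to the selection of a single column subset, and the polynomials in (7) below reduce to theirs when $Y=I$ and $F=0$. The new step is Lemma 3. It replaces $Q_\lambda$ by the projection onto $T$ columns without raising a barrier above its allowed level, so it can be repeated any number of times.

### 1.4. RBGS with a Family of Blocks.

#### 1.4.1. *The iteration.*

Let $E_\tau$ be the submatrix of the $n\times n$ identity with columns indexed by $\tau$.

> **Algorithm 1** (RBGS)
>
> **Input:** $A$, $b$, $x_0$, and an $(s,T)$-family.
>
> **for** $t=1,2,\dots$ **do**
> 1. Draw a block $\tau$ from the family, independently of earlier draws.
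> 2. Set $x_t=x_{t-1}+E_\tau A_\tau^\dagger(b-Ax_{t-1})$.

Put $z_t=A(x_t-x_*)$. The residual $Ax_*-b$ is orthogonal to the range of $A$, so $z_t=(I-P_\tau)z_{t-1}$. With $\bar P=\sum_ip_iP_{\tau_i}$, this gives

$$\mathbb E\big[\|z_t\|_2^2\mid z_{t-1}\big]=z_{t-1}^*(I-\bar P)z_{t-1}\le(1-\mu)\|z_{t-1}\|_2^2.\tag{4}$$

If $z_0$ is an eigenvector of $\bar P$ for $\mu$, the first step attains equality, and $\mathbb E\|z_t\|_2^2\ge\|\mathbb Ez_t\|_2^2=(1-\mu)^{2t}\|z_0\|_2^2$. So the gap is the exact one-step constant, and it determines the long-run exponent within a factor of two.

#### 1.4.2. *Deriving the block selection.*

Multiplying $A$ by the transpose of its matrix of left singular vectors only changes the basis of its range. When selecting blocks, we may therefore assume $m=d$.

Suppose we want $\bar P$ to exceed a symmetric matrix $M\prec Q_\lambda$. We start with $s$ copies of $Q_\lambda$, whose sum exceeds $sM$ by the slack $Z=s(Q_\lambda-M)$. We then exchange the copies for projections, one at a time, keeping the slack positive definite. Put

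$$R=I-Q_\lambda=(I+AA^*/\lambda)^{-1},\qquad C=Q_\lambda R,\qquad \phi=T-1-d_\lambda.\tag{5}$$

For the current slack $Z$, define

$$Y=\begin{pmatrix}Z+R&I\\ I&R^{-1}\end{pmatrix},\quad F=\begin{pmatrix}C&0\\0&0\end{pmatrix},\quad v_j=\frac1{\sqrt\lambda}\begin{pmatrix}0\\A^j\end{pmatrix},\quad G=\sum_{j=1}^n v_jv_j^*.\tag{6}$$

Let $S$ be a set of at most $T$ indices for which the vectors $v_j$, $j\in S$, are linearly independent. Let the columns of $U_S$ be a basis of the orthogonal complement of their span, and set

$$\begin{aligned}f_S(x,y,z)&=\det\!\big(U_S^*(xY+yF+(z-1)G)U_S\big),\\ q_S(x)&=(\phi-\partial_y)\,\partial_z^{\,T-|S|}f_S\big|_{y=z=0}.\end{aligned}\tag{7}$$

A change of basis multiplies these polynomials by a positive constant. We call such a set $S$ *good* if $q_S$ has no root in $[1,\infty)$.

> **Algorithm 2** (Block selection)
>
> **Input:** $A$ with $m=d$, and $s$, $T$, $\lambda$, $M$. Initialize $Z=s(Q_\lambda-M)$.
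>
> **for** $i=1,\dots,s$ **do**
> 1. Form (6) and set $S=\emptyset$.
> 2. While $|S|<T$, add to $S$ any new index for which the enlarged set is good.
> 3. Set $\tau_i=S$ and replace $Z$ by $Z-Q_\lambda+P_{\tau_i}$.

## 2. ANALYSIS OF THE METHOD

### 2.1. Main result.

**Theorem 2.** *Let $A$ be a real matrix of rank $d$. Let $s\ge2$ and $0\le k<T\le d$ be integers with*

$$s(T-1-k)>d-k.\tag{8}$$

*Define*

$$\Gamma=\frac{\big(\sqrt{s(T-1-k)+k}-\sqrt d\,\big)^2}{s-1},\qquad \Lambda=\frac1\Gamma\sum_{i>k}\sigma_i^2,\qquad \gamma=\frac{K_k^2}{K_k^2+\Gamma}.$$

*There is an $(s,T)$-family with $\frac1s\sum_iP_{\tau_i}\succeq Q_\Lambda$. Its gap is at least $1-\gamma$, and for all $b$ and $x_0$, Algorithm 1 with uniform selection satisfies*

$$\mathbb E\|A(x_t-x_*)\|_2^2\le\gamma^t\|A(x_0-x_*)\|_2^2.\tag{9}$$

*If $A$ has full column rank, then also*

$$\mathbb E\|x_t-x_*\|_2^2\le\min\Big\{\kappa^2(A),\,1+\frac{K_k^2}{\Gamma}\Big\}\,\gamma^t\,\|x_0-x_*\|_2^2.\tag{10}$$

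*Given a singular value decomposition of $A$, Algorithm 2 finds the family with a number of exact arithmetic operations and square roots that is polynomial in $n$ and $s$.*

When $T-1-k>d/s$, condition (8) holds and

$$\Gamma\ge\big(\sqrt{T-1-k}-\sqrt{d/s}\,\big)^2.\tag{11}$$

The proof needs four lemmas and the following standard facts. A real polynomial in several variables is *stable* if it does not vanish when all variables have positive imaginary part. For convenience we also count the zero polynomial as stable.

* **(F1)** If $B_0$ is symmetric and $B_1,\dots,B_l\succeq0$, then $\det(B_0+\sum_ix_iB_i)$ is stable [BB08].
* **(F2)** Stability is preserved by $\partial_{x_i}$, by $\phi-\partial_{x_i}$ for $\phi>0$, and by setting a variable equal to a real number. A nonzero stable polynomial in one variable has only real roots [Wag11, MSS15b].
* **(F3)** Suppose $h_1,\dots,h_l$ have the same positive degree and positive leading coefficients, and every convex combination of them has only real roots. Then the largest root of some $h_j$ is at most the largest root of $\sum_jh_j$ [MSS15a, Section 4].

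The first lemma is a known barrier estimate, and we include the argument of [BSS12] for completeness. Fix $\ell>0$. We say that a polynomial $g$ is *controlled at $z$* if $g\equiv0$, or if $g$ has a positive leading coefficient, all its roots are real and less than $z$, and $g'(z)\le\ell g(z)$. In either case $0\le g'(z)\le\ell g(z)$.

**Lemma 1.** *If $g$ is controlled at $z$, then $g'$ is controlled at $z-1/\ell$.*

*Proof:* The claim is immediate if $g$ has degree at most one. Otherwise, rescale the variable so that $\ell=1$. Let $r_i$ be the roots of $g$ and put $y_i=1/(z-r_i)>0$. Then $\sum_iy_i\le1$, and each $y_i<1$ because there are at least two roots. So $w=z-1$ exceeds every root of $g$, and hence every root of $g'$. Define

$$\Phi=\sum_i\frac{y_i}{1-y_i},\qquad \Psi=\sum_i\frac{y_i^2}{(1-y_i)^2},\qquad \Delta=\sum_i\frac{y_i^2}{1-y_i}.$$

Since $y_i/(1-y_i)=1/(w-r_i)$, we have $g''(w)/g'(w)=\Phi-\Psi/\Phi$. Now $\Phi=\sum_iy_i+\Delta\le1+\Delta$. By the Cauchy–Schwarz inequality and $\sum_iy_i\le1$,

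$$\Psi=\Delta+\sum_i\frac{y_i^3}{(1-y_i)^2}\ge\Delta+\Delta^2\ge\Phi(\Phi-1).$$

Therefore $g''(w)/g'(w)\le1$. ∎

The next lemma selects one block. It does not use the special form (6).

**Lemma 2.** *Let $Y\succ0$, $F\succeq0$ and $G=\sum_jv_jv_j^*$ be $N\times N$ matrices, with $N>T\ge2$ and*

$$\operatorname{rank}G\ge T,\qquad \operatorname{tr}(GY^{-1})\le T-1,\qquad \operatorname{tr}(FY^{-1})<\phi.$$

*Define $q_S$ by (7). Each $q_S$ has only real roots and a positive leading coefficient. Moreover:*

1. *The empty set is good.*
2. *Every good set with fewer than $T$ elements can be enlarged by one index to a good set.*
3. *If $S$ is good and $|S|=T$, then $Y_S=U_S^*(Y-G)U_S$ is positive definite and $\operatorname{tr}(U_S^*FU_S\,Y_S^{-1})<\phi$.*

*Proof:* Replace $v_j$, $F$ and $U_S$ by $Y^{-1/2}v_j$, $Y^{-1/2}FY^{-1/2}$ and $Y^{1/2}U_S$. This reduces the lemma to the case $Y=I$. We may then take the columns of $U_S$ to be orthonormal. Write $G_S=U_S^*GU_S$ and $F_S=U_S^*FU_S$.

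By (F1) and (F2), $q_S$ is stable. Put $l=T-|S|$, and let $e_r(B)$ denote the $r$th elementary symmetric function of the eigenvalues of $B$. We have

$$f_S=\sum_r x^{N-|S|-r}\,e_r\big(yF_S+(z-1)G_S\big),$$

where the $r$th coefficient has total degree at most $r$ in $y$ and $z$. So the coefficient of $x^{N-T}$ in $q_S$ is $\phi\,l!\,e_l(G_S)$, and no higher power occurs. This coefficient is positive because $\operatorname{rank}G_S\ge\operatorname{rank}G-|S|\ge l$. Thus every $q_S$ has degree $N-T$, a positive leading coefficient, and only real roots.

*Part 1.* Choose an orthonormal basis in which $G=\operatorname{diag}(g_1,\dots,g_N)$. Fix $x\ge1$ and define

$$p(z)=\prod_{i}\big(x+(z-1)g_i\big),\qquad p_i(z)=\frac{p(z)}{x+(z-1)g_i}.$$

Then

$$q_\emptyset(x)=\phi\,p^{(T)}(0)-\sum_iF_{ii}\,p_i^{(T)}(0).$$

The roots of $p$ and $p_i$ are less than $1$, and their logarithmic derivatives at $1$ are at most $\operatorname{tr}(G)/x\le T-1$. These polynomials are therefore controlled at $1$ with $\ell=T-1$. Applying Lemma 1 a total of $T-1$ times shows that $p^{(T-1)}$ and $p_i^{(T-1)}$ are controlled at $0$. Since $\deg p\ge T$, we obtain

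$$p^{(T)}(0)>0,\qquad 0\le p_i^{(T)}(0)\le(T-1)\,p_i^{(T-1)}(0).$$

By the product rule,

$$p^{(T)}(0)=x\,p_i^{(T)}(0)+g_i\Big(T\,p_i^{(T-1)}(0)-p_i^{(T)}(0)\Big)\ge p_i^{(T)}(0).$$

Hence $q_\emptyset(x)\ge(\phi-\operatorname{tr}F)\,p^{(T)}(0)>0$.

*Part 2.* Put $w_j=U_S^*v_j$ and $J=\{j:w_j\ne0\}$. These are the indices that keep the selected vectors independent, and $J$ is nonempty because $\operatorname{rank}G>|S|$. For a symmetric matrix $B$ and $w\ne0$, the number $w^*\operatorname{adj}(B)w$ equals $\|w\|_2^2$ times the determinant of the compression of $B$ to $w^\perp$. For any $c_j\ge0$, it follows that

$$\partial_t\det\Big(xI+yF_S+(z-1)G_S+t\sum_{j\in J}c_jw_jw_j^*\Big)\Big|_{t=0}=\sum_{j\in J}c_j\|w_j\|_2^2\,f_{S\cup\{j\}}.\tag{12}$$

Apply $(\phi-\partial_y)\partial_z^{\,T-|S|-1}$ and set $y=z=0$. By (F1) and (F2), every convex combination of the polynomials $\|w_j\|_2^2\,q_{S\cup\{j\}}$ has only real roots.

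When all $c_j=1$, the left side of (12) is $\partial_zf_S$, so

$$q_S=\sum_{j\in J}\|w_j\|_2^2\,q_{S\cup\{j\}}.$$

By (F3), the largest root of some $q_{S\cup\{j\}}$ is at most that of $q_S$, which is less than $1$.

*Part 3.* When $|S|=T$,

$$q_S(x)=\phi\det(xI-G_S)-\operatorname{tr}\big(F_S\operatorname{adj}(xI-G_S)\big),$$

and this is positive on $[1,\infty)$. At $x=\lambda_{\max}(G_S)$ the determinant vanishes and the adjugate is positive semidefinite, so $q_S(x)\le0$ there. Thus $\lambda_{\max}(G_S)<1$, which says that $Y_S=I-G_S\succ0$. Dividing $q_S(1)>0$ by $\det Y_S$ gives the trace bound. ∎

**Lemma 3.** *Let $m=d$ and $2\le T\le d$, and use the notation (5). Suppose that*

$$Z\succ0\qquad\text{and}\qquad \operatorname{tr}(CZ^{-1})<\phi.\tag{13}$$

*Then one pass through the loop of Algorithm 2 produces a block $\tau$ of $T$ columns, and $Z'=Z-Q_\lambda+P_\tau$ also satisfies (13).*

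*Proof:* The Schur complement of $R^{-1}$ in $Y$ is $Z$. Hence $Y\succ0$, and

$$Y^{-1}=\begin{pmatrix}Z^{-1}&-Z^{-1}R\\-RZ^{-1}&R+RZ^{-1}R\end{pmatrix}.$$

The only nonzero block of $G$ is $AA^*/\lambda$, and $(AA^*/\lambda)R=Q_\lambda$. Therefore

$$\operatorname{tr}(GY^{-1})=d_\lambda+\operatorname{tr}(CZ^{-1})<T-1,\qquad \operatorname{tr}(FY^{-1})=\operatorname{tr}(CZ^{-1})<\phi.$$

Also $\operatorname{rank}G=d\ge T$ and $N=2d>T$. By Lemma 2, the loop reaches a good set $\tau$ of size $T$.

Let the columns of $B$ be an orthonormal basis of the orthogonal complement of the range of $A_\tau$, so that $BB^*=I-P_\tau$. Take $U_\tau=\operatorname{diag}(I,B)$. Since $R^{-1}-AA^*/\lambda=I$,

$$Y_\tau=U_\tau^*(Y-G)U_\tau=\begin{pmatrix}Z+R&B\\B^*&I\end{pmatrix}.$$

The Schur complement of the lower right block is $Z+R-BB^*=Z'$. Part 3 of Lemma 2 gives $Y_\tau\succ0$, so $Z'\succ0$. The upper left block of $Y_\tau^{-1}$ is $(Z')^{-1}$, so the same part gives $\operatorname{tr}(C(Z')^{-1})<\phi$. ∎

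**Lemma 4.** *Let $m=d$, $2\le T\le d$ and $\lambda>0$. If $M$ is symmetric, $M\prec Q_\lambda$, and*

$$d_\lambda+\frac1s\operatorname{tr}\big(Q_\lambda(I-Q_\lambda)(Q_\lambda-M)^{-1}\big)<T-1,\tag{14}$$

*then Algorithm 2 returns an $(s,T)$-family with $\frac1s\sum_iP_{\tau_i}\succ M$.*

*Proof:* Condition (14) says that the initial slack $s(Q_\lambda-M)$ satisfies (13). By Lemma 3, so does the final slack, which equals $\sum_iP_{\tau_i}-sM$. ∎

*Proof (of Theorem 2):* We first select the blocks, assuming $m=d$. Put $D=s(T-1-k)+k$. By (8) we have $D>d$, so $\varepsilon=\sqrt{d/D}$ lies in $(0,1)$, and $\Gamma=D(1-\varepsilon)^2/(s-1)$. Choose

$$\lambda=(1-\varepsilon)\Lambda,\qquad M=Q_\Lambda\prec Q_\lambda.$$

Bounding the first $k$ terms of $d_\lambda$ by $1$ and the others by $\sigma_i^2/\lambda$ gives

$$d_\lambda<k+\frac1\lambda\sum_{i>k}\sigma_i^2=k+\frac{D(1-\varepsilon)}{s-1}.\tag{15}$$

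The eigenvalue of $Q_\lambda(I-Q_\lambda)(Q_\lambda-Q_\Lambda)^{-1}$ belonging to $\sigma_i$ is

$$\frac{\lambda(\sigma_i^2+\Lambda)}{(\Lambda-\lambda)(\sigma_i^2+\lambda)}=\frac1\varepsilon-\frac{\sigma_i^2}{\sigma_i^2+\lambda}.$$

The trace of this matrix is thus $d/\varepsilon-d_\lambda=\varepsilon D-d_\lambda$. By (15), $s$ times the left side of (14) equals

$$(s-1)d_\lambda+\varepsilon D<(s-1)k+D=s(T-1).$$

Lemma 4 now gives $\bar P\succeq Q_\Lambda$. The gap is therefore at least $\sigma_d^2/(\sigma_d^2+\Lambda)=1-\gamma$, and (9) follows from (4).

Next suppose that $A$ has full column rank. Then $\|x_t-x_*\|_2^2\le\|z_t\|_2^2/\sigma_d^2$, and (9) gives (10) with the prefactor $\kappa^2(A)$. For the other prefactor, we treat the first step separately. Since $A^*(I-Q_\Lambda)A\preceq\Lambda I$,

$$\mathbb E\|z_1\|_2^2\le z_0^*(I-Q_\Lambda)z_0\le\Lambda\|x_0-x_*\|_2^2.$$

For $t\ge1$, applying (4) to the remaining steps yields

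$$\mathbb E\|x_t-x_*\|_2^2\le\frac{\Lambda}{\sigma_d^2}\,\gamma^{t-1}\|x_0-x_*\|_2^2=\Big(1+\frac{K_k^2}{\Gamma}\Big)\gamma^t\|x_0-x_*\|_2^2.$$

The case $t=0$ is trivial.

Finally, Algorithm 2 tests at most $snT$ sets. Each $f_S$ has three variables and degree at most $2d$, so interpolation recovers it from $(2d+1)^3$ determinants of order at most $2d$. The polynomial $q_S$ has only real roots and a positive leading coefficient. Hence $S$ is good exactly when all coefficients of $q_S(1+x)$ are positive. The total number of operations is polynomial. ∎

### 2.2. Interpreting the Result.

We first compare Theorem 2 with Theorem 1 at the same block size $T\ge2$. With $k=0$ and $s\ge4d/(T-1)$, the bound (11) gives a gap of at least $(T-1)/(5K_0^2)$. By (1), this is within a constant factor of the best that Theorem 1 can give for any paving. For $k\ge1$ the improvement can be arbitrarily large. If $k$ singular values equal $\Theta$ and the others equal $1$, Theorem 1 gives a gap of at most $\Theta^{-2}$. Theorem 2 gives $\Gamma/(\Gamma+d-k)$ and a prefactor of at most $1+(d-k)/\Gamma$, for every $\Theta\ge1$.

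Little redundancy is needed. A paving of a matrix of full column rank into $s$ equal blocks has block size $T_0=d/s$. For any $\eta>0$, the same number of blocks, with size $T$ satisfying $(1+\eta)^2T_0+k+1\le T\le d$, already gives $\Gamma\ge\eta^2T_0$.

Next we compare with determinantal sampling. Our gap is (3) with $T-k$ replaced by $\Gamma$, and $\Gamma\to T-1-k$ as $s\to\infty$. Lemma 4 also gives a comparison that uses the whole spectrum. If $d_\lambda<T-1$, taking $M$ to be a multiple of $Q_\lambda$ yields

$$\frac1s\sum_iP_{\tau_i}\succeq\Big(1-\frac{d}{s(T-1-d_\lambda)}\Big)Q_\lambda.$$

Storing $s$ independent determinantal samples cannot achieve this. For $A=I$ and $d_\lambda\le d/2$, order $(d/d_\lambda)\log d$ samples are needed just to cover every column.

The theorem also applies to the block Kaczmarz method.

**Corollary 1.** *Let $Ax=b$ be consistent, let $A$ have full column rank $d$, and let $s,T,k,\gamma$ be as in Theorem 2. There are $s$ blocks of $T$ rows for which the block Kaczmarz method with uniform selection satisfies $\mathbb E\|x_t-x_*\|_2^2\le\gamma^t\|x_0-x_*\|_2^2$.*

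*Proof:* Each step multiplies $x_t-x_*$ by $I-P$, where $P$ projects onto the span of the selected rows. Apply the gap bound of Theorem 2 to $A^*$. ∎

Here the required number of blocks does not depend on the number of equations.

## 3. WORST-CASE EXAMPLES

We begin with the number of blocks that is needed when $A$ has full column rank.

**Proposition 1.** *Let $0\le k<T\le n$ and $s\ge1$.*

1. *For every $\eta>0$ there is an invertible $n\times n$ matrix with $K_k^2=n-k$ on which every distribution on blocks of $T$ columns has $\mu\le\frac{T-k}{n-k}+\eta$. If $s(T-k)<n-k$, then on this matrix every distribution on an $(s,T)$-family has $\mu\le\eta$.*
2. *If $s(T-k)\ge n-k$, every matrix of full column rank $n$ has an $(s,T)$-family with $\mu\ge1/(s(k+1)K_k^2)$.*

*Proof:* For part 1, take an orthogonal matrix whose first $k$ rows form a matrix $V_1$ with all $k\times k$ minors nonzero. For example, one may orthonormalize the rows of a Vandermonde matrix. Let $V_2$ contain the remaining rows, and put

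$$A=\begin{pmatrix}\Theta V_1\\V_2\end{pmatrix},\qquad\Theta\ge1.$$

Then $K_k^2=n-k$ and $A_\tau^*A_\tau=I+(\Theta^2-1)V_{1,\tau}^*V_{1,\tau}$. As $\Theta\to\infty$, the inverse of this matrix tends to the projection onto $\ker V_{1,\tau}$, which has rank $T-k$.

The lower right corner of $P_\tau$ of order $n-k$ is $V_{2,\tau}(A_\tau^*A_\tau)^{-1}V_{2,\tau}^*$. Its limit therefore has rank at most $T-k$ and trace at most $T-k$. Any average of these limits has smallest eigenvalue at most $(T-k)/(n-k)$. An average of $s$ of them is singular if $s(T-k)<n-k$. There are finitely many blocks, so both claims hold for large $\Theta$.

For part 2, by [DRVW06] there is a set $S$ of $k$ columns such that $\tilde A=(I-P_S)A$ satisfies $\|\tilde A\|_F^2\le(k+1)\sum_{i>k}\sigma_i^2$. Split the other columns into $s$ groups of size at most $T-k$, and adjoin $S$ to each group, in the spirit of [LR25]. Each block then has $P_\tau\succeq P_S+\tilde A_\tau\tilde A_\tau^*/\|\tilde A\|_F^2$. Summing gives

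$$\sum_\tau P_\tau\succeq P_S+\frac{\tilde A\tilde A^*}{\|\tilde A\|_F^2}\succeq P_S+\frac{AA^\dagger-P_S}{(k+1)K_k^2},$$

which proves the claim. ∎

Thus the threshold is exactly $s(T-k)\ge n-k$, and (8) is within about one column per block of it. A partition into $s\ge2$ equal blocks lies below the threshold for every $k\ge1$.

Our last result shows that the expression in (11) is asymptotically exact. It is the lower edge of the Marchenko–Pastur law.

**Theorem 3.** *Let $d\to\infty$. Let $s$, $0\le k<T$ and $\chi\ge d$ depend on $d$, with*

$$\frac{s(T-k)}d\to\rho\in(1,\infty),\qquad T\log d=o\big(\min\{d,(T-k)^2\}\big).$$

*Put*

$$\mu_\star=\frac{\big(\sqrt{T-k}-\sqrt{d/s}\,\big)^2}{\chi}.$$

1. *Any matrices of rank $d$ with $K_k^2\le(1+o(1))\chi$ have $(s,T)$-families with $\mu\ge(1-o(1))\mu_\star$.*
2. *There are $d\times d^2$ matrices of rank $d$ with $K_k^2\le(1+o(1))\chi$ on which every $(s,T)$-family, with any probabilities, has $\mu\le(1+o(1))\mu_\star$.*

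The hypotheses allow, for instance, $T\approx\sqrt d$ and $k\approx T/2$. By transposition, part 2 also applies to the overdetermined systems of Corollary 1.

*Proof:* Part 1 follows from Theorem 2 and (11), because $T-k\to\infty$, $\rho>1$ and $T=o(\chi)$.

For part 2, put

$$n=d^2,\qquad N=s(T-k),\qquad d_2=\lceil\sqrt{dT\log d}\,\rceil,\qquad d_3=d-k-d_2.$$

Then $T\log d=o(d_2)$ and $d_3/d\to1$. Let $X$ be a $d\times n$ standard Gaussian matrix, split into row groups $X_1,X_2,X_3$ of heights $k,d_2,d_3$. Define

$$A=\begin{pmatrix}\Theta X_1\\ \beta X_2\\X_3\end{pmatrix},\qquad \beta^2=\frac{\chi-d_3}{d_2}\ge1,$$

where $\Theta\ge1$ will be chosen last.

*Step 1: singular values.* For $a\ge a'$, the singular values of an $a\times a'$ standard Gaussian matrix lie within $\sqrt{a'}+u$ of $\sqrt a$, except with probability $2e^{-u^2/2}$ [DS01, Theorem II.13]. So with probability tending to one, all singular values of $X$ are $(1+o(1))d$. We have $\sigma_d(A)\ge\sigma_d(X)$, and approximating $A$ by its first $k$ rows gives

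$$\sum_{i>k}\sigma_i^2(A)\le\beta^2\|X_2\|_F^2+\|X_3\|_F^2\le\chi\|X\|^2.$$

Hence $K_k^2\le(1+o(1))\chi$ for every $\Theta\ge1$.

Now apply the same estimate with $u^2=6T\log d$ to each of the at most $d^{2T}$ blocks. With probability tending to one,

$$\beta^2X_{2,\tau}^*X_{2,\tau}+X_{3,\tau}^*X_{3,\tau}\succeq cI\quad\text{for all }|\tau|=T,\qquad c=(1-o(1))\chi.\tag{16}$$

*Step 2: one family.* Condition on $X_1$. Let $\Pi_\tau$ be the $n\times n$ orthogonal projection onto the vectors in $\ker X_1$ that are supported on $\tau$. Almost surely every $\Pi_\tau$ has rank $T-k$. Fix a family and probabilities $p_i$, and put

$$W=s\sum_ip_i\Pi_{\tau_i}.$$

This positive semidefinite matrix has rank at most $N$, trace $N$, and norm at most $s$.

Fix $\theta>(\sqrt\rho-1)^2$. For symmetric $B$ of order $d_3$, define the convex function $h(B)=\operatorname{tr}(\theta I-B/d_3)_+$, where the subscript denotes the positive part.

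By rotational invariance, $X_3WX_3^*$ has the law of $\sum_{l=1}^N\omega_l\xi_l\xi_l^*$. Here the $\xi_l$ are independent standard Gaussian vectors, and the weights $\omega_l\ge0$ have mean one. Shifting the weights cyclically preserves this law, and the average of the $N$ shifted matrices is $\sum_l\xi_l\xi_l^*$. By convexity,

$$\mathbb E\,h(X_3WX_3^*)\ge\mathbb E\,h\Big(\sum_{l=1}^N\xi_l\xi_l^*\Big).$$

Since $N/d_3\to\rho$, the eigenvalue distribution of $d_3^{-1}\sum_l\xi_l\xi_l^*$ converges to a law with support $[(\sqrt\rho-1)^2,(\sqrt\rho+1)^2]$ [MP67]. The right side is therefore at least $\delta d$ for large $d$, where $\delta>0$ depends only on $\rho$ and $\theta$.

We next use concentration, as in [GZ00]. The quantity $h(X_3WX_3^*)$ is the sum of $(\theta-\varsigma^2)_+$ over the $d_3$ singular values $\varsigma$ of $X_3W^{1/2}/\sqrt{d_3}$. The scalar function is $2\sqrt\theta$-Lipschitz, and the vector of singular values is $1$-Lipschitz in the Frobenius norm. So $h(X_3WX_3^*)$ is a $2\sqrt{\theta s}$-Lipschitz function of $X_3$. Gaussian concentration gives

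$$\Pr\big\{\lambda_{\min}(X_3WX_3^*)\ge\theta d_3\big\}=\Pr\big\{h(X_3WX_3^*)=0\big\}\le\exp\Big(-\frac{\delta^2d^2}{8\theta s}\Big).\tag{17}$$

*Step 3: all families.* Given a probability vector $p$, let $p'$ be the probability vector proportional to the integers $\lceil dsp_i\rceil$. Then $p_i\le(1+1/d)p_i'$ for each $i$, and there are at most $(ds+1)^s$ possible vectors $p'$. There are also at most $n^{sT}$ families, so the number of pairs is $\exp(O(sT\log d))$. By hypothesis,

$$\frac{d^2/s}{sT\log d}=(1+o(1))\frac{(T-k)^2}{\rho^2\,T\log d}\to\infty.$$

A union bound in (17) shows that, with probability tending to one, all families and all probabilities satisfy

$$\lambda_{\min}(X_3WX_3^*)\le(1+1/d)\,\theta d_3.\tag{18}$$

*Step 4: the gap.* Fix $X$ for which Step 1 and (18) hold. By (16), the lower right corner of $P_\tau$ of order $d_3$ satisfies

$$X_{3,\tau}(A_\tau^*A_\tau)^{-1}X_{3,\tau}^*\preceq X_{3,\tau}\big(\Theta^2X_{1,\tau}^*X_{1,\tau}+cI\big)^{-1}X_{3,\tau}^*.$$

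As $\Theta\to\infty$, the right side tends to $c^{-1}X_3\Pi_\tau X_3^*$. The gap is at most the smallest eigenvalue of the same corner of $\bar P$. Since there are finitely many blocks, for large $\Theta$ the bound (18) gives

$$\mu\le(1+1/d)^2\,\frac{\theta d_3}{cs}=(1+o(1))\frac{\theta d}{s\chi}$$

for all families and probabilities. Let $\theta$ decrease to $(\sqrt\rho-1)^2$ sufficiently slowly with $d$. Since $\mu_\star=(1+o(1))(\sqrt\rho-1)^2d/(s\chi)$, part 2 follows. ∎

## 4. FUTURE DIRECTIONS

The first open question concerns cost. Algorithm 2 is polynomial, but it is far more expensive than a direct solve, and we have not studied its numerical stability. Theorem 2 therefore describes what a short list of blocks can achieve, and does not yet give a practical setup procedure. A selection method with the same constant and a cost close to that of factoring the blocks would change this.

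The second concerns the range of Theorem 3. Its examples have more columns than their rank, and its blocks are much smaller than $d$. For full column rank, Proposition 1 shows that our gap has the optimal leading constant on matrices with $K_k^2=n-k$ when $T-k\to\infty$, $T=o(n)$ and $s(T-k)/n\to\infty$. When the last ratio stays bounded, the optimal constant for full column rank remains open, and it can be larger than ours, as a partition of $A=I$ shows.

Finally, our optimality statements concern the gap. As noted after (4), the long-run mean-square exponent can exceed the one-step exponent by a factor of up to two. We do not know which families are best for the long-run rate.
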